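# A FPTAS for Minimizing Positive Half-Product via One Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Janiak, Kovalyov, Kubiak and Werner showed that a positive half-product in $n$ boolean variables can be minimized within a factor $1+\varepsilon$ in $O(n^2\log A/\varepsilon)$ time. Here $0<\varepsilon\le1$, and $A$ is the sum of the non-negative integer coefficients $a_j$. We give a proof that does not trim partial solutions. Rounding the running sum $a_1x_1+\dots+a_jx_j$ changes the objective by a factor of at most $1+\varepsilon$ at every point, and one shortest path minimizes the rounded objective exactly. A separate short argument removes the factor $\log A$.

## 1. Problem PHP (positive half-product)

For $x=(x_1,\dots,x_n)\in\{0,1\}^n$, problem PHP is

$$F(x)=\sum_{1\le i<j\le n}a_ib_jx_ix_j+\sum_{j=1}^n h_j(1-x_j)+\sum_{j=1}^n g_jx_j+D\to\min,$$

where all coefficients are non-negative and the $a_j$ are integers. Write $x^*$ for a minimizer and put $A=\sum_j a_j$. A vector $x$ is *$\varepsilon$-approximate* if $F(x)\le(1+\varepsilon)F(x^*)$. A fully polynomial time approximation scheme (FPTAS) finds such a vector in time polynomial in the input length and $1/\varepsilon$. As usual, $0<\varepsilon\le1$, and time counts arithmetic operations, comparisons and integer parts. Logarithms are binary, and $\log A$ is read as 1 if $A<2$.

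The definition of PHP in [8] prints a minus sign before $\sum g_jx_j$. This is a misprint, since Lemma 1 and Theorem 3 of that paper both require the plus sign.

Badics and Boros [1] introduced half-products and established both NP-hardness and a FPTAS for their minimization. Their relative error guarantee need not survive the addition of a constant. Janiak, Kovalyov, Kubiak and Werner [8, Theorem 1] obtained a FPTAS for PHP itself, with running time $O(n^2\log A/\varepsilon)$. Further schemes are due to Erel and Ghosh [4] and, for convex $F$, to Kellerer and Strusevich [9].

These schemes thin out the partial solutions of a dynamic program, in the tradition of Ibarra and Kim [7]; see Woeginger [11] for the general theory. One must then prove that a good partial solution survives every stage. The argument outlined in [8] uses a decomposition of $F$ into prefix and suffix terms, a new partition with representatives at each stage, and an invariant on optimal completions whose error compounds over the stages.

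Section 2 needs none of these. Its error analysis is one telescoping sum, which mentions neither an algorithm nor an optimal solution. The trimming proofs are not long, so the gain lies in the logical structure more than in the number of lines.

Rounding states is itself a standard device; see, for example, Halman et al. [6]. The closest construction we know is that of Gopalan, Klivans and Meka [5] for counting knapsack solutions. They redirect the arcs of a partial-sum network to representative sums and then solve the smaller network exactly. Their representatives are computed layer by layer, while here one grid fixed in advance suffices.

Section 2 contains the whole proof and uses no outside result. Sections 3 and 4 give complements and an application.

## 2. A shortest path FPTAS for problem PHP

Put $S_j=S_j(x)=\sum_{i\le j}a_ix_i$, $c_j(s,0)=h_j$ and $c_j(s,1)=g_j+b_js$. Then

$$F(x)=D+\sum_{j=1}^n c_j(S_{j-1},x_j).\tag{1}$$

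Let $\delta=\varepsilon/n$, and let $T$ consist of the terms not exceeding $A$ of the sequence

$$t_0=0,\qquad t_{i+1}=\lfloor(1+\delta)t_i\rfloor+1.$$

For $u\ge0$, let $R(u)$ be the largest element of $T$ that is at most $u$. An integer smaller than $t_{i+1}$ is at most $(1+\delta)t_i$, so

$$0\le u-R(u)\le\delta R(u)\qquad\text{for }u=0,1,\dots,A.\tag{2}$$

Now evaluate (1) with the running sum rounded down after each addition:

$$s_0=0,\qquad s_j=R(s_{j-1}+a_jx_j),\qquad \tilde F(x)=D+\sum_{j=1}^n c_j(s_{j-1},x_j).$$

**Lemma 1** Every 0-1 vector $x$ satisfies $\tilde F(x)\le F(x)\le(1+\varepsilon)\tilde F(x)$.

**Proof.** Since $R$ rounds down, $s_{i-1}+a_ix_i\le S_i\le A$. Since $s_{i-1}\in T$, we have $s_{i-1}\le s_i$. Hence, by (2),

$$0\le S_j-s_j=\sum_{i=1}^j(s_{i-1}+a_ix_i-s_i)\le\sum_{i=1}^j\delta s_i\le\varepsilon s_j.$$

Substitute $s_j\le S_j\le(1+\varepsilon)s_j$ into (1), where all coefficients are non-negative. ∎

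It remains to minimize $\tilde F$.

**Algorithm $P_\varepsilon$**

Step 1. **(Grid)** List $T$ in increasing order.

Step 2. **(Network)** Take the nodes $(j,t)$ with $0\le j\le n$ and $t\in T$. For $1\le j\le n$, $t\in T$ and $z\in\{0,1\}$, draw an arc with label $z$ and length $c_j(t,z)$ from $(j-1,t)$ to $(j,R(t+a_jz))$. Parallel arcs are allowed.

Step 3. **(Shortest path)** Return the sequence $x^\varepsilon$ of labels on a shortest path from $(0,0)$ to layer $n$.

**Theorem 1** For problem PHP and $0<\varepsilon\le1$, algorithm $P_\varepsilon$ returns an $\varepsilon$-approximate vector in $O(n^2\log A/\varepsilon)$ time.

**Proof.** Each 0-1 vector $x$ labels exactly one path from $(0,0)$ to layer $n$. This path visits the nodes $(j,s_j)$ and has length $\tilde F(x)-D$. Thus $x^\varepsilon$ minimizes $\tilde F$, and Lemma 1 gives

$$F(x^\varepsilon)\le(1+\varepsilon)\tilde F(x^\varepsilon)\le(1+\varepsilon)\tilde F(x^*)\le(1+\varepsilon)F(x^*).$$

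We have $t_1=1$ and, as $\delta\le1$, $t_{i+1}>(1+\delta)t_i\ge2^\delta t_i$. Therefore $|T|\le2+(n/\varepsilon)\log A$. Since $R(t+a_j)$ is non-decreasing in $t$, one forward scan of $T$ finds all the arcs entering layer $j$. Shortest distances are computed layer by layer, with one addition and one comparison per arc. The total time is $O(n|T|)=O(n^2\log A/\varepsilon)$. ∎

## 3. Two complements on trimming

For a 0-1 vector $x$ of length at least $k$, call $S_k(x)$ its *load* and $f_k(x)=\sum_{j\le k}c_j(S_{j-1},x_j)$ its *cost* at stage $k$. Thus $F=D+f_n$.

Both algorithms of this section start from the set $X_0$ containing only the empty vector. They choose $X_k$ within $Y_k=X_{k-1}\times\{0,1\}$ and return the cheapest member of $X_n$. A vector is stored as its load, its cost, its last bit and a pointer to its parent, so an extension takes constant time.

**The algorithm of [8].** Theorem 1 of [8] is phrased for a particular algorithm $G_\varepsilon$. We verify that wording as well, by the classical device of following representatives (compare [11]).

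Let $(1+d)^n=1+\varepsilon$. Algorithm $G_\varepsilon$ splits $Y_k$ into classes within which loads differ by a factor of at most $1+d$, and keeps a cheapest member of each class. For $k=n$ the classes are singletons. Let $z^0$ be empty, let $z^k$ be the vector kept from the class of $(z^{k-1},x_k^*)$, and let $\sigma_k$ be its load. Then

$$\sigma_k\le(1+d)(\sigma_{k-1}+a_kx^*_k),\qquad f_k(z^k)\le f_{k-1}(z^{k-1})+c_k(\sigma_{k-1},x_k^*).$$

By induction, the first inequality gives $\sigma_k\le(1+d)^kS_k(x^*)\le(1+\varepsilon)S_k(x^*)$. Summing the second and using (1) gives $F(z^n)\le(1+\varepsilon)F(x^*)$.

To form the classes, scan $Y_k$ by increasing load. Open a new class whenever the load exceeds $1+d$ times the first load of the current class. Positive loads lie in $[1,A]$, so there are at most $2+n\log A/\log(1+\varepsilon)\le2+(n/\varepsilon)\log A$ classes. The sorted list $Y_k$ is obtained in linear time by merging the 0-extensions and the 1-extensions of the sorted list $X_{k-1}$. Hence $G_\varepsilon$ also runs in $O(n^2\log A/\varepsilon)$ time.

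**Removing the logarithm.** Once $F(x^*)$ is known within a constant factor, trimming by cost takes $O(n^2/\varepsilon)$ time, as in [4, 9]. Kellerer and Strusevich [9] use convexity to obtain the estimate.

We observe that convexity is unnecessary, because PHP is a vertex cover problem with penalties: one pays $h_j$ to delete vertex $j$, and $a_ib_j$ for each surviving edge. The next lemma applies the local ratio argument for that problem [3], which goes back to Bar-Yehuda and Even [2]. We know of no earlier use of it for PHP.

**Lemma 2** A number $L$ and a 0-1 vector $x^0$ with $L\le F(x^*)\le F(x^0)\le2L$ can be found in $O(n^2)$ time.

**Proof.** Let $e$ range over the subsets of $\{1,\dots,n\}$ of size one or two. Put $x_e=\prod_{j\in e}x_j$, $q_{\{j\}}=g_j$, and $q_{\{i,j\}}=a_ib_j$ for $i<j$.

Start with $r_j=h_j$. For each $e$ in turn, let $y_e$ be the least of $q_e$ and the current numbers $r_j$, $j\in e$, and subtract $y_e$ from these $r_j$. At the end $h_j=r_j+\sum_{e\ni j}y_e$, so

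$$F(x)=D+\sum_e y_e\Big[x_e+\sum_{j\in e}(1-x_j)\Big]+\sum_e(q_e-y_e)x_e+\sum_jr_j(1-x_j).$$

Put $L=D+\sum_e y_e$. Each square bracket equals 1 or 2 and the last two sums are non-negative, so $F(x)\ge L$ for all $x$.

Set $x^0_j=1$ exactly when $r_j>0$. If $y_e<q_e$, then $r_j=0$ for some $j\in e$. Thus the last two sums vanish at $x^0$, and $F(x^0)\le2L$. ∎

**Theorem 2** For problem PHP and $0<\varepsilon\le1$, an $\varepsilon$-approximate vector can be found in $O(n^2/\varepsilon)$ time. The $a_j\ge0$ need not be integers.

**Proof.** If $L=0$, return $x^0$. Otherwise put $\Delta=\varepsilon L/n$. To form $X_k$, delete from $Y_k$ the vectors of cost above $3L$. Then, for each remaining value of $\lfloor f_k/\Delta\rfloor$, keep one vector of least load. With an array indexed by this value, a stage takes $O(n/\varepsilon)$ time.

We claim that some $z\in X_k$ satisfies

$$S_k(z)\le S_k(x^*),\qquad f_k(z)\le f_k(x^*)+k\Delta.$$

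This is clear for $k=0$. Take such a vector for $k-1$ and append $x_k^*$. The result has load at most $S_k(x^*)$. Since $c_k$ is non-decreasing in the load, its cost is at most $f_k(x^*)+(k-1)\Delta\le3L$. The vector kept in its cell has no larger load and costs at most $\Delta$ more, which proves the claim.

For $k=n$ we obtain $F(z)\le F(x^*)+\varepsilon L\le(1+\varepsilon)F(x^*)$. ∎

## 4. Scheduling one machine with controllable processing times

We close with the application treated in [8]. In problem $TWC_0$, one chooses processing times $p_j\in[0,u_j]$ and an order for $n$ jobs on one machine. The aim is to minimize $\sum_j w_jC_j+\sum_j v_j(u_j-p_j)$, where $C_j$ is the time at which job $j$ finishes and $u_j,v_j,w_j$ are positive integers.

**Theorem 3** For $0<\varepsilon\le1$, algorithm $P_\varepsilon$ solves $TWC_0$ within a factor $1+\varepsilon$ in $O(n^2\log(\sum_j u_j)/\varepsilon)$ time. The algorithm of Theorem 2 does so in $O(n^2/\varepsilon)$ time.

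**Proof.** We use the reduction of [8]. For a fixed order the objective is affine in the processing times, so we may take $p_j=u_jx_j$ with $x_j\in\{0,1\}$. Number the jobs by non-decreasing $u_j/w_j$.

By Smith's rule [10], sequencing by non-decreasing $p_j/w_j$ minimizes $\sum_j w_jC_j$. Hence the jobs with $x_j=0$ can go first and the others can follow in index order. The objective becomes

$$\sum_{i<j}u_iw_jx_ix_j+\sum_ju_jv_j(1-x_j)+\sum_ju_jw_jx_j.$$

This is a positive half-product with $a_j=u_j$, so Theorems 1 and 2 apply. ∎

For this scheduling problem both time bounds are known, the first from [8] and the second from [9].
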